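# Asymptotic normality of density estimators for spatial linear processes: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel density estimation is considered for a linear process on $\mathbb Z^N$ with coefficients $O(\|\mathbf s\|^{-a})$, whose i.i.d. innovations have mean zero, finite variance and an integrable characteristic function. The kernel is a Lipschitz density with integrable radial majorant, and the bandwidth satisfies only the usual conditions for independent data. Joint asymptotic normality at distinct points is proved for $a\ge 5N/2$, and for $a>2N$ if the kernel or the innovation density has bounded variation. The proof resamples one innovation at a time and uses no blocking. For $N\le2$ the result contains the theorem of Hallin, Lu and Tran (2001). For $N\ge3$ their statement also allows $2N+\frac12<a<5N/2$ without any condition of bounded variation, and we show that it is false for each such $a$.

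*Keywords:* bandwidth; central limit theorem; kernel density estimator; linear random field; Stein's method

## 1. Introduction

Observations on a lattice are commonly modelled by a spatial linear process

$$X_{\mathbf j}:=\sum_{\mathbf s\in\mathbb Z^N}\psi_{\mathbf s}Z_{\mathbf j-\mathbf s},\qquad \mathbf j\in\mathbb Z^N, \tag{1.1}$$

with i.i.d. innovations $Z_{\mathbf j}$. Suppose that the process is observed on the rectangle $I_{\mathbf n}:=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_N\}$, which has $\hat{\mathbf n}:=n_1\cdots n_N$ sites. Given a kernel $K$ and a bandwidth $b_{\mathbf n}$, the marginal density $f$ is estimated by

$$f_{\mathbf n}(x):=(\hat{\mathbf n}b_{\mathbf n})^{-1}\sum_{\mathbf j\in I_{\mathbf n}}K\big((x-X_{\mathbf j})/b_{\mathbf n}\big).$$

Limits are taken along any sequence of rectangles with $\hat{\mathbf n}\to\infty$. Constants $C$ may change from line to line, but do not depend on $\mathbf n$ or on the sites involved. We write $\mathrm{Lip}$ for a Lipschitz constant and $\mathrm{TV}$ for total variation on $\mathbb R$.

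Theorem 2.1 of Hallin, Lu and Tran (2001), hereafter HLT, states that $f_{\mathbf n}$ is jointly asymptotically normal at finitely many points if $|\psi_{\mathbf s}|\le C\|\mathbf s\|^{-a}$, $b_{\mathbf n}\to0$,

$$a>\max\{N+3,\,2N+\tfrac12\}\qquad\text{and}\qquad \hat{\mathbf n}\,b_{\mathbf n}^{(2a-1+6N)/(2a-1-4N)}\to\infty. \tag{1.2}$$

Their conditions on the kernel and the innovations are those of Section 2 below.

The purpose of this paper is to give a short proof. **The theorem cannot be proved exactly as printed, because it is false when $N\ge3$ and $2N+\frac12<a<5N/2$** (Theorem 2.2). We prove it for every other pair $(N,a)$ allowed by (1.2), and thus in full for $N\le2$, with the second condition in (1.2) weakened to $\hat{\mathbf n}b_{\mathbf n}\to\infty$. In the exceptional range, the same proof gives a necessary and sufficient condition for the conclusion, and shows that it holds for every kernel of bounded variation (Theorem 2.1).

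HLT approximate the process by an $m$-dependent one, with $m\to\infty$, and then use large and small blocks. The closest later proofs keep the first of these steps. El Machkouri (2014) combines it with a moment inequality and Lindeberg's method. He allows nonlinear fields and already needs only $\hat{\mathbf n}b_{\mathbf n}\to\infty$, but assumes $\sum\|\mathbf s\|^{5N/2}|\psi_{\mathbf s}|<\infty$, which corresponds to $a>7N/2$. Wang and Woodroofe (2014) combine it with a central limit theorem for $m$-dependent arrays. They reach $a>3N/2$ for causal fields, assuming Lipschitz densities, more than two moments and a restricted bandwidth. The proof below needs no $m$-dependent approximation of the estimator, no blocks and no auxiliary central limit theorem.

Its ingredients have earlier sources. Wu and Mielniczuk (2002) integrated out one innovation to obtain a martingale for causal time series. Differentiating a characteristic function is Tikhomirov's (1980) form of the method of Stein (1972). Bolthausen (1982) applied Stein's method to mixing random fields, and Jensen and Künsch (1994) and Comets and Janžura (1998) applied it to conditionally centred ones. Resampling a single coordinate is a standard device; see Wu (2005) and Chatterjee (2008). The use of a density bound for nearby sites and a Lipschitz bound for distant ones appears in HLT. What shortens the argument here is that, when $X_{\mathbf u}$ falls in the kernel window, a change in $Z_{\mathbf u}$ affects essentially one term of $f_{\mathbf n}$.

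Section 2 gives the assumptions and results, Section 3 presents the resampling step, and Section 4 completes the proof. The counterexample, on which the proof does not depend, is constructed in the Appendix.

## 2. Assumptions and main results

***Assumption* 1.** *$K$ is a Lipschitz probability density, and $Q_K(x):=\sup_{|y|\ge|x|}|K(y)|$ is integrable.*

***Assumption* 2.** *The $\psi_{\mathbf s}$ are not all zero, and $|\psi_{\mathbf s}|\le C\|\mathbf s\|^{-a}$ for $\mathbf s\ne\mathbf 0$, where $a>2N$. The innovations are centred, with variance $\sigma^2<\infty$ and an integrable characteristic function.*

***Assumption* 3.** *$b_{\mathbf n}\to0$ and $\hat{\mathbf n}b_{\mathbf n}\to\infty$.*

All three follow from the assumptions of HLT, since the exponent of $b_{\mathbf n}$ in (1.2) exceeds one. They imply that $K$ is bounded and vanishes at infinity, and that the innovations have a bounded continuous density $p$.

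We may normalize (1.1) so that

$$\psi_{\mathbf 0}=1\qquad\text{and}\qquad \rho:=\sup_{\mathbf s\ne\mathbf 0}|\psi_{\mathbf s}\psi_{-\mathbf s}|<1. \tag{2.1}$$

Indeed, let $\mathbf s_0$ be the lexicographically last of the finitely many sites at which $|\psi_{\mathbf s}|$ is largest. Replace $\psi_{\mathbf s}$ by $\psi_{\mathbf s+\mathbf s_0}/\psi_{\mathbf s_0}$ and $Z_{\mathbf j}$ by $\psi_{\mathbf s_0}Z_{\mathbf j-\mathbf s_0}$. This preserves the process and all our hypotheses. The products in (2.1) are then smaller than one and tend to zero.

Put $R_{\mathbf j}:=X_{\mathbf j}-Z_{\mathbf j}$, which does not involve $Z_{\mathbf j}$. The continuous version of the marginal density is $f(x)=\mathrm Ep(x-R_{\mathbf 0})$. Integrating $Z_{\mathbf j}$ out of the $\mathbf j$th term of $f_{\mathbf n}$ gives

$$\bar f_{\mathbf n}(x):=(\hat{\mathbf n}b_{\mathbf n})^{-1}\sum_{\mathbf j\in I_{\mathbf n}}\int K\big((x-y)/b_{\mathbf n}\big)\,p(y-R_{\mathbf j})\,\mathrm dy,$$

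which has the same mean as $f_{\mathbf n}(x)$.

**Theorem 2.1.** *Suppose that Assumptions 1–3 hold. Let $x_1,\dots,x_k$ be distinct, and let $\Sigma$ be the diagonal matrix with entries $f(x_l)\int K^2$. Then*

$$(\hat{\mathbf n}b_{\mathbf n})^{1/2}\big(f_{\mathbf n}(x_l)-\mathrm Ef_{\mathbf n}(x_l)\big)_{1\le l\le k}\xrightarrow{\mathscr L}\mathscr N(\mathbf 0,\Sigma) \tag{2.2}$$

*holds if and only if*

$$(\hat{\mathbf n}b_{\mathbf n})^{1/2}\big(\bar f_{\mathbf n}(x_l)-\mathrm Ef_{\mathbf n}(x_l)\big)_{1\le l\le k}\xrightarrow{\mathrm P}\mathbf 0. \tag{2.3}$$

*Both statements are true in each of the following cases:*

*(i) $a\ge5N/2$;*

*(ii) $K$ or $p$ has bounded variation.*

For $N\le2$, condition (1.2) gives $a>N+3\ge5N/2$, so case (i) applies. Case (ii) covers, for example, every compactly supported or unimodal kernel satisfying Assumption 1. The threshold in (i) cannot be lowered.

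**Theorem 2.2.** *Let $2N<a<5N/2$. There exist a kernel and a process satisfying Assumptions 1 and 2, and bandwidths $b_{\mathbf n}\to0$ with $b_{\mathbf n}\ge1/\log\hat{\mathbf n}$ for large $\hat{\mathbf n}$, such that*

$$(\hat{\mathbf n}b_{\mathbf n})^{1/2}\,|f_{\mathbf n}(0)-\mathrm Ef_{\mathbf n}(0)|\xrightarrow{\mathrm P}\infty$$

*along a sequence of growing cubes.*

If $N\ge3$ and $a>2N+\frac12$, for instance $N=3$ and $a=7$, this example satisfies every hypothesis of HLT. One step of their argument that fails is in the proof of their Lemma 4.8. There, the sum of $\|\mathbf j\|^{N-a}$ outside a cube of radius $r$ is taken to be $O(r^{N(N-a+1)})$. Its order is $r^{2N-a}$, which is larger when $N>1$.

## 3. The resampling technique

Write $b:=b_{\mathbf n}$ and $\lambda:=\hat{\mathbf n}b$, and assume, as we may, that $b\le1$. Fix $\mathbf c\in\mathbb R^k$ and put

$$h(y):=\sum_{l=1}^kc_lK\Big(\frac{x_l-y}{b}\Big),\qquad g(r):=\int h(y)p(y-r)\,\mathrm dy,\qquad Y_{\mathbf j}:=h(X_{\mathbf j}),\qquad G_{\mathbf j}:=g(R_{\mathbf j}).$$

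Then

$$|h|\le C,\qquad \int|h|\le Cb,\qquad |g|\le Cb,\qquad \mathrm{Lip}(g)\le\mathrm{Lip}(h)\le C/b. \tag{3.1}$$

For $0\le t\le1$, define

$$W_t:=\lambda^{-1/2}\sum_{\mathbf j\in I_{\mathbf n}}\big(tY_{\mathbf j}+(1-t)G_{\mathbf j}-\mathrm EY_{\mathbf j}\big),\qquad \Phi(t):=\mathrm Ee^{\mathrm iW_t}.$$

Thus $\Phi(1)$ and $\Phi(0)$ are the characteristic functions, at $\mathbf c$, of the vectors in (2.2) and (2.3). We shall compare them by computing the derivative of $\Phi$.

Lattice sums will be estimated by

$$\sum_{\mathbf s\ne\mathbf 0}\min\{A,\,B\|\mathbf s\|^{-\gamma}\}\le C A^{1-N/\gamma}B^{N/\gamma}\qquad(A,B>0,\ \gamma>N), \tag{3.2}$$

where $C$ depends only on $N$ and $\gamma$. To see this, split the sum at $\|\mathbf s\|=(B/A)^{1/\gamma}$.

Fix $\mathbf u\in I_{\mathbf n}$, and let $Z'$ be a copy of $Z_{\mathbf u}$ independent of all the innovations. A prime on a random variable means that it is recomputed with $Z'$ in place of $Z_{\mathbf u}$. In particular, $Y'_{\mathbf u}=h(R_{\mathbf u}+Z')$ and $G'_{\mathbf u}=G_{\mathbf u}$. Hence

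$$\big|\lambda^{1/2}(W'_t-W_t)-tY'_{\mathbf u}\big|\le\Delta:=|Y_{\mathbf u}|+\sum_{\mathbf j\in I_{\mathbf n}\setminus\{\mathbf u\}}\Delta_{\mathbf j},\qquad \Delta_{\mathbf j}:=|Y'_{\mathbf j}-Y_{\mathbf j}|+|G'_{\mathbf j}-G_{\mathbf j}|. \tag{3.3}$$

**Lemma 3.1.** $\mathrm E[|Y'_{\mathbf u}|\Delta]\le Cb^{2-2N/a}$.

**Proof.** Integrating first over $Z'$ gives $\mathrm E|Y'_{\mathbf u}Y_{\mathbf j}|\le Cb\,\mathrm E|Y_{\mathbf j}|\le Cb^2$ for every $\mathbf j$, including $\mathbf j=\mathbf u$.

Now let $\mathbf j=\mathbf u+\mathbf s$ with $\mathbf s\ne\mathbf 0$. Given the other innovations, $(X_{\mathbf u},X_{\mathbf j})$ is an affine image of $(Z_{\mathbf u},Z_{\mathbf j})$ with determinant $1-\psi_{\mathbf s}\psi_{-\mathbf s}$. By (2.1), its density is at most $(\sup p)^2/(1-\rho)$, so $\mathrm E|Y'_{\mathbf u}Y'_{\mathbf j}|=\mathrm E|Y_{\mathbf u}Y_{\mathbf j}|\le Cb^2$. Since also $|g|\le Cb$, we obtain

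$$\mathrm E[|Y'_{\mathbf u}|\Delta_{\mathbf j}]\le Cb^2.$$

On the other hand, $X'_{\mathbf j}-X_{\mathbf j}=R'_{\mathbf j}-R_{\mathbf j}=\psi_{\mathbf s}(Z'-Z_{\mathbf u})$. If $\psi_{\mathbf 0}$ is the only non-zero coefficient, then $\Delta_{\mathbf j}=0$. Otherwise $R_{\mathbf u}$ has a bounded density, because one of its independent summands does. As $R_{\mathbf u}$ is independent of $(Z',Z_{\mathbf u})$, integrating over it first gives

$$\mathrm E[|Y'_{\mathbf u}|\Delta_{\mathbf j}]\le Cb^{-1}|\psi_{\mathbf s}|\,\mathrm E\big[|h(R_{\mathbf u}+Z')|\,|Z'-Z_{\mathbf u}|\big]\le C\|\mathbf s\|^{-a}.$$

Sum the smaller of the two bounds by means of (3.2). □

Put

$$w_b(r):=b^{-1}\int h^2(y)p(y-r)\,\mathrm dy,\qquad V:=\hat{\mathbf n}^{-1}\sum_{\mathbf u\in I_{\mathbf n}}w_b(R_{\mathbf u}).$$

**Lemma 3.2.** *Uniformly in $t\in[0,1]$, $\ \frac{\mathrm d}{\mathrm dt}\Phi(t)=-t\,\mathrm E[Ve^{\mathrm iW_t}]+o(1)$.*

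**Proof.** We have

$$\frac{\mathrm d}{\mathrm dt}\Phi(t)=\mathrm i\lambda^{-1/2}\sum_{\mathbf u\in I_{\mathbf n}}\mathrm E\big[(Y_{\mathbf u}-G_{\mathbf u})e^{\mathrm iW_t}\big].$$

Exchanging $Z_{\mathbf u}$ and $Z'$ shows that $\mathrm E[Y_{\mathbf u}e^{\mathrm iW_t}]=\mathrm E[Y'_{\mathbf u}e^{\mathrm iW'_t}]$. Integrating over $Z'$ shows that $\mathrm E[G_{\mathbf u}e^{\mathrm iW_t}]=\mathrm E[Y'_{\mathbf u}e^{\mathrm iW_t}]$. By (3.3) and the inequality $|e^{\mathrm i(\alpha+\delta)}-1-\mathrm i\alpha|\le|\delta|+\alpha^2$, it follows that

$$\begin{aligned}\mathrm E\big[(Y_{\mathbf u}-G_{\mathbf u})e^{\mathrm iW_t}\big]&=\mathrm E\big[Y'_{\mathbf u}(e^{\mathrm iW'_t}-e^{\mathrm iW_t})\big]\\&=\mathrm it\lambda^{-1/2}\,\mathrm E\big[(Y'_{\mathbf u})^2e^{\mathrm iW_t}\big]+O\big(\lambda^{-1/2}\mathrm E[|Y'_{\mathbf u}|\Delta]+\lambda^{-1}\mathrm E|Y'_{\mathbf u}|^3\big).\end{aligned}$$

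In the main term, integration over $Z'$ replaces $(Y'_{\mathbf u})^2$ by $b\,w_b(R_{\mathbf u})$. Multiply by $\mathrm i\lambda^{-1/2}$ and sum over $\mathbf u$. By Lemma 3.1 and the bound $\mathrm E|Y'_{\mathbf u}|^3\le Cb$, the total error is $O(b^{1-2N/a}+\lambda^{-1/2})$. This tends to zero by Assumptions 2 and 3. □

## 4. Proof of Theorem 2.1

It remains to deal with $V$ and $W_0$, and one covariance bound serves for both. Given $\mathbf j\ne\mathbf 0$, let $R^*_{\mathbf u}:=\sum_{0<\|\mathbf s\|<\|\mathbf j\|/2}\psi_{\mathbf s}Z_{\mathbf u-\mathbf s}$. Then $R^*_{\mathbf 0}$ and $R^*_{\mathbf j}$ are independent. Replacing $R_{\mathbf 0}$ and $R_{\mathbf j}$ by them, one at a time, gives

$$|\mathrm{cov}\{F(R_{\mathbf 0}),F(R_{\mathbf j})\}|\le4\sup|F|\;\mathrm E|F(R_{\mathbf 0})-F(R^*_{\mathbf 0})| \tag{4.1}$$

for every bounded measurable $F$. Moreover,

$$\mathrm E|R_{\mathbf 0}-R^*_{\mathbf 0}|\le\sigma\Big(\sum_{\|\mathbf s\|\ge\|\mathbf j\|/2}\psi_{\mathbf s}^2\Big)^{1/2}\le C\|\mathbf j\|^{N/2-a}. \tag{4.2}$$

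**Lemma 4.1.** *$\mathrm E|V-\tau^2|\to0$, where $\tau^2:=\mathbf c^{\mathrm T}\Sigma\mathbf c$.*

**Proof.** By a change of variables and dominated convergence,

$$w_b(r)=\sum_{l,m}c_lc_m\int K(v)K\Big(v+\frac{x_m-x_l}{b}\Big)p(x_l-r-bv)\,\mathrm dv\ \longrightarrow\ w(r):=\sum_lc_l^2\,p(x_l-r)\int K^2.$$

The convergence is bounded, so $\mathrm E|w_b(R_{\mathbf 0})-w(R_{\mathbf 0})|\to0$ and we may replace $w_b$ by $w$ in $V$. The resulting average has mean $\tau^2$. Since $w$ is bounded and continuous, (4.1) and (4.2) show that $\mathrm{cov}\{w(R_{\mathbf 0}),w(R_{\mathbf j})\}\to0$ as $\|\mathbf j\|\to\infty$. The variance of the average therefore tends to zero. □

**Lemma 4.2.** *In cases (i) and (ii), $\mathrm EW_0^2\to0$.*

**Proof.** Let $L:=\mathrm{Lip}(g)$. Since $\mathrm EW_0=0$ and $|g|\le Cb$, relations (4.1) and (4.2) give

$$\mathrm EW_0^2\le b^{-1}\sum_{\mathbf j\in\mathbb Z^N}|\mathrm{cov}\{G_{\mathbf 0},G_{\mathbf j}\}|\le Cb+C\sum_{\mathbf j\ne\mathbf 0}\min\{b,\,L\|\mathbf j\|^{N/2-a}\}. \tag{4.3}$$

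The function $g$ is the convolution of $h$ with $p(-\,\cdot\,)$. The Lipschitz constant of a convolution $F_1*F_2$ is bounded both by $\mathrm{TV}(F_1)\sup|F_2|$ and by $\mathrm{Lip}(F_1)\int|F_2|$.

In case (ii), the first of these bounds gives $L\le C$, because $\mathrm{TV}(h)\le C\,\mathrm{TV}(K)$. As $a-N/2>3N/2$, we may use (3.2) with $\gamma=3N/2$, and the last sum in (4.3) is $O(b^{1/3})$.

In case (i), write $p=(p-p_0)+p_0$, where $p_0$ is a step function with compact support. Then $bL\le C\int|p-p_0|+Cb\,\mathrm{TV}(p_0)$. The integral can be made arbitrarily small, so $bL\to0$. As $a-N/2\ge2N$, we may use (3.2) with $\gamma=2N$, and the sum is $O((bL)^{1/2})$. □

We can now prove the theorem. By Lemmas 3.2 and 4.1, the derivative of $e^{\tau^2t^2/2}\Phi(t)$ tends to zero uniformly on $[0,1]$. Hence, for every $\mathbf c\in\mathbb R^k$,

$$\Phi(1)=e^{-\tau^2/2}\,\Phi(0)+o(1).$$

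By Lévy's continuity theorem, (2.2) means that $\Phi(1)\to e^{-\tau^2/2}$ for all $\mathbf c$, and (2.3) means that $\Phi(0)\to1$ for all $\mathbf c$. The two statements are therefore equivalent. Lemma 4.2 gives (2.3) in cases (i) and (ii). □

## Appendix

***Proof of Theorem* 2.2.** Assumption 1 permits small, rapid oscillations in the tails of $K$. We construct innovations that do not smooth these oscillations out. The normalization (2.1) is not imposed here.

We use one published limit theorem, for a *fixed* function (El Machkouri, Volný and Wu 2013, Example 1, Proposition 2 and Theorem 1):

> Suppose that $\sum|\psi_{\mathbf s}|<\infty$, $\mathrm EZ_{\mathbf 0}^2<\infty$ and $F$ is Lipschitz. As $\nu\to\infty$, the variance of $\nu^{-N/2}\sum_{\mathbf j\in\{1,\dots,\nu\}^N}(F(X_{\mathbf j})-\mathrm EF(X_{\mathbf j}))$ has a finite limit $v$. If $v>0$, these sums converge in law to $\mathscr N(0,v)$.

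*Step 1: the process.* Put $\gamma:=a-N/2$, so that $3N/2<\gamma<2N$. Let $m_0=1$, and let $m_r\ge8m_{r-1}$, $r\ge1$, be integers to be chosen in Step 2. Define

$$\psi_{\mathbf s}:=m_r^{-a}\quad\text{for }\mathbf s\in B_r:=\{m_r,\dots,2m_r-1\}^N,\quad r\ge0,$$

and $\psi_{\mathbf s}:=0$ elsewhere. Then $\psi_{\mathbf s}\le(2\sqrt N)^a\|\mathbf s\|^{-a}$.

For $0\le q<r$, put $\theta_r:=m_r^\gamma/4\ge2$ and $\omega_{qr}:=\theta_rm_q^{-a}$. With $\varphi$ the standard normal density, let the innovations be copies of a variable $Z$ with density

$$p(z):=\kappa\,\varphi(z)\sum_{r\ge1}\sum_{q=0}^{r-1}\frac{1+\cos(\omega_{qr}z)}{r2^r}.$$

The weights $1/(r2^r)$ sum to one over all pairs $(q,r)$, so the normalizing constant $\kappa$ lies in $[\frac12,1]$. The density is even and at most $2\varphi$. Thus $\mathrm EZ=0$, $\sigma^2\le2$ and $\mathrm EZ^4\le6$. Also $\sigma^2\ge1/12$, because $p\le1$. The characteristic function

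$$\chi(u)=\kappa\sum_{r\ge1}\sum_{q=0}^{r-1}\frac1{r2^r}\Big(e^{-u^2/2}+\tfrac12e^{-(u-\omega_{qr})^2/2}+\tfrac12e^{-(u+\omega_{qr})^2/2}\Big)$$

is positive and integrable, so Assumption 2 holds. Whatever the choice of the $m_r$, we have

$$\chi(u)\ge1-u^2\ \text{ for all }u,\qquad \chi(u)\ge\varepsilon_r:=\frac1{8r2^r}\ \text{ if }|u-\omega_{qr}|\le1, \tag{A.1}$$

$$\mathrm E[Z\sin(uZ)]\ge u\sigma^2-u^3\,\mathrm EZ^4/6\ge u/24\quad\text{for }0\le u\le1/5. \tag{A.2}$$

*Step 2: the choice of scales.* For Lipschitz $F$, define

$$\Lambda(F):=\sum_{\mathbf s\in\mathbb Z^N}\mathrm E[Z_{-\mathbf s}F(X_{\mathbf 0})].$$

Subtracting $F(X_{\mathbf 0}-\psi_{\mathbf s}Z_{-\mathbf s})$, which is independent of $Z_{-\mathbf s}$, shows that the $\mathbf s$th term has modulus at most $\sigma^2\psi_{\mathbf s}\mathrm{Lip}(F)$. The series thus converges absolutely, and $|\Lambda(F)|\le C\,\mathrm{Lip}(F)$.

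Let $r\ge1$ and $|t-\theta_r|\le1$, so that $m_r^\gamma/8\le t\le m_r^\gamma/2$. By the symmetry of the innovations,

$$\mathrm E[Z_{-\mathbf s}\sin(tX_{\mathbf 0})]=\mathrm E[Z\sin(t\psi_{\mathbf s}Z)]\prod_{\mathbf j\ne\mathbf s}\chi(t\psi_{\mathbf j}). \tag{A.3}$$

Let $A_r$ be the number of sites in $B_0\cup\dots\cup B_{r-1}$. If $\mathbf j\in B_q$ with $q<r$, then $|t\psi_{\mathbf j}-\omega_{qr}|\le1$, and so $\chi(t\psi_{\mathbf j})\ge\varepsilon_r$. By (A.1), the product over all the remaining sites is at least

$$1-t^2\sum_{q\ge r}m_q^{-2\gamma}\ge1-2t^2m_r^{-2\gamma}\ge\tfrac12.$$

Hence the product in (A.3) lies between $\varepsilon_r^{A_r}/2$ and $1$.

If $\mathbf s\in B_q$ with $q\ge r$, then $t\psi_{\mathbf s}\le m_r^{-N/2}/2\le1/5$, so (A.3) is non-negative by (A.2). For the $m_r^N$ sites of $B_r$ we also have $t\psi_{\mathbf s}\ge m_r^{-N/2}/8$, so (A.3) is at least $\varepsilon_r^{A_r}m_r^{-N/2}/384$. For each of the $A_r$ earlier sites it is at least $-\mathrm E|Z|\ge-2$, and it vanishes when $\psi_{\mathbf s}=0$. Therefore

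$$\Lambda(\sin(t\,\cdot\,))\ge\varepsilon_r^{A_r}m_r^{N/2}/384-2A_r.$$

Here $\varepsilon_r$ and $A_r$ depend only on $r$ and $m_0,\dots,m_{r-1}$. Furthermore, $N/2>\gamma/4$, which is exactly the condition $a<5N/2$. We can thus choose $m_1,m_2,\dots$ successively so large that

$$\Lambda(\sin(t\,\cdot\,))\ge r\,\theta_r^{1/4}\qquad\text{whenever }|t-\theta_r|\le1. \tag{A.4}$$

*Step 3: the kernel.* Consider the space of real functions $K$ for which

$$\|K\|_*:=\mathrm{Lip}(K)+\int Q_K<\infty.$$

It is a Banach space, since this norm dominates a multiple of the supremum norm and both of its terms are countably subadditive. Put $\beta_r:=\theta_r^{-1/2}$, and define continuous linear functionals on this space by

$$\Lambda_r(K):=\beta_r^{-1/2}\,\Lambda\big(K(-\,\cdot\,/\beta_r)\big).$$

We evaluate $\Lambda_r$ at the function $K_r$ determined by

$$K_r(-y/\beta_r):=\beta_r\int_{-1}^1(1-|v|)\sin((\theta_r+v)y)\,\mathrm dv=\beta_r\sin(\theta_ry)\,\frac{2(1-\cos y)}{y^2}.$$

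The first expression gives $\mathrm{Lip}(K_r)\le\beta_r^2(\theta_r+1)\le2$. The second gives $\int Q_{K_r}\le\int\min\{1,4y^{-2}\}\,\mathrm dy=8$. Thus $\|K_r\|_*\le10$, whereas (A.4) and Fubini's theorem give $\Lambda_r(K_r)\ge\beta_r^{1/2}r\theta_r^{1/4}=r$.

By the uniform boundedness principle, some $K$ in the space satisfies $\sup_r|\Lambda_r(K)|=\infty$. Its positive and negative parts belong to the space, and one of them has the same property. After dividing that part by its integral, we may assume that $K$ satisfies Assumption 1.

*Step 4: the bandwidth.* Let $J_\nu:=\{1,\dots,\nu\}^N$ and

$$T_{r,\nu}:=(\nu^N\beta_r)^{-1/2}\sum_{\mathbf j\in J_\nu}\big(K(-X_{\mathbf j}/\beta_r)-\mathrm EK(-X_{\mathbf j}/\beta_r)\big),\qquad U_\nu:=\nu^{-N/2}\sum_{\mathbf j\in J_\nu}Z_{\mathbf j}.$$

For fixed $r$, stationarity and dominated convergence give, as $\nu\to\infty$,

$$\mathrm{cov}\{T_{r,\nu},U_\nu\}=\beta_r^{-1/2}\sum_{\mathbf s}\frac{|J_\nu\cap(J_\nu+\mathbf s)|}{\nu^N}\,\mathrm E[Z_{-\mathbf s}K(-X_{\mathbf 0}/\beta_r)]\longrightarrow\Lambda_r(K).$$

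Since $\mathrm{var}\,U_\nu\le2$, the Cauchy–Schwarz inequality shows that $v_r:=\lim_\nu\mathrm{var}\,T_{r,\nu}\ge\Lambda_r(K)^2/2$. We may therefore choose $r(1)<r(2)<\cdots$ with $v_{r(q)}\ge q^4$. The law $\mathscr N(0,v_{r(q)})$ gives mass less than $1/q$ to $[-q,q]$. By the limit theorem quoted above, there are integers $\nu_1<\nu_2<\cdots$ such that

$$\mathrm P\big[|T_{r(q),\nu_q}|\le q\big]\le1/q\qquad\text{and}\qquad\log\nu_q\ge1/\beta_{r(q)}.$$

Set $b_{\mathbf n}:=\beta_{r(q)}$ when $\nu_q^N\le\hat{\mathbf n}<\nu_{q+1}^N$, and $b_{\mathbf n}:=1$ when $\hat{\mathbf n}<\nu_1^N$. Then $b_{\mathbf n}\to0$, and $b_{\mathbf n}\ge1/\log\hat{\mathbf n}$ for $\hat{\mathbf n}\ge\nu_1^N$. For $\mathbf n=(\nu_q,\dots,\nu_q)$,

$$(\hat{\mathbf n}b_{\mathbf n})^{1/2}|f_{\mathbf n}(0)-\mathrm Ef_{\mathbf n}(0)|=|T_{r(q),\nu_q}|,$$

and this tends to infinity in probability. □
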